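# A Square-Root Saving of Equilibrium Steps for Common Solution Problems in Hilbert Spaces, with Matching Deterministic Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many equilibrium subproblems are needed to approximate a common solution of a monotone generalized equilibrium problem and a fixed point problem for a nonexpansive mapping $S$. We give a viscosity scheme that solves these subproblems only occasionally and converges strongly whenever a common solution exists. Under a concave error bound in infinite dimension, its worst-case error is optimal among deterministic methods, up to a factor depending only on the contraction coefficient. This holds for all nondecreasing upper limits on the resolvent parameters and every number of evaluations of $S$. Under a linear error bound, accuracy $\varepsilon$ takes order $\varepsilon^{-2}$ equilibrium steps if the parameters are bounded, and order $\varepsilon^{-1}$ if they may grow linearly or faster. Both cases need order $\varepsilon^{-2}$ evaluations of $S$. For a constant limit on the parameters, we also find the optimal order of the residual without any error bound.

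**Keywords** generalized equilibrium problem; nonexpansive mapping; viscosity approximation; error bound; oracle complexity.

**MR(2020) Subject Classification** 47H09; 47H05; 47J25; 90C60

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. Given a monotone bifunction $F:C\times C\to\mathbb R$ and a continuous monotone mapping $A:C\to H$, the generalized equilibrium problem asks for $z\in C$ with

$$F(z,y)+\langle Az,y-z\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

We write $EP$ for its solution set. Let $S:C\to C$ be nonexpansive with fixed point set $F(S)$, and suppose that $\Omega=F(S)\cap EP\neq\emptyset$. A contraction $f:C\to C$ selects the common solution $p=P_\Omega f(p)$.

Takahashi and Takahashi [2] approximated $p$ for constant $f$ and inverse-strongly monotone $A$. Their scheme evaluates $A$ explicitly and has bounded step sizes. Liu and Zhang [1] allowed any continuous monotone $A$ by using the implicit step $x\mapsto z=T_rx$, where $z\in C$ solves

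$$F(z,y)+\langle Az,y-z\rangle+\frac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.\tag{1.2}$$

This change also removes the upper bound on $r$, but it makes each iteration solve a regularized copy of (1.1). Neither paper gives a rate. We ask how many of these subproblems are really needed, and what is gained by the freedom to take $r$ large.

For one nonexpansive mapping, anchored iterations have residual $O(1/N)$ [3, 4], and this is optimal [5]. Under Hölder error bounds, rates in norm were obtained by Borwein, Li and Tam [6] for unanchored iterations, and by Barros, Guigues, Behling and Santos [7] for Halpern's iteration. Accelerated methods are known for strongly monotone inclusions [8], for best approximation when projections and a Lagrange multiplier are available [9], and for bilevel convex minimization [10]. Our problem has none of these structures in general.

In this paper we answer both questions up to constant factors. Suppose that a method makes $M$ evaluations of $S$ and $N$ equilibrium steps, the $n$th with parameter at most $\rho_n$, where $1\le\rho_1\le\rho_2\le\cdots\le\infty$. Define $\tau_N\ge1$ by

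$$\tau_N=\sum_{n=1}^N\min\{\rho_n,\sqrt{\tau_N}\}.\tag{1.3}$$

Under a Hölder error bound with exponent $\gamma\in(0,1]$, the best worst-case error of a deterministic method in infinite dimension has order

$$\min\{\tau_N,M\}^{-\gamma/(4-2\gamma)}.$$

Theorem 3.3 gives the corresponding result for general concave error bounds. Bounded parameters give $\tau_N\asymp N$, while $\rho_n=n$ gives $\tau_N\asymp N^2$, the largest possible order. Thus the implicit step reduces the necessary number of equilibrium steps to its square root, and no further. One scheme attains all these bounds without knowing the error bound.

Skipping an expensive operation is the idea of Lan's gradient sliding [11]. The randomized ProxSkip method [12] obtains a square-root saving of proximal steps for smooth strongly convex problems, and it was extended to variational inequalities in [13]. Step 1 of our first proof is a deterministic counterpart. It uses the Peaceman–Rachford reflection [14] and an energy balance like that for wave variables in control theory [15]. We apply it along a regularization path of Browder's type [16]. The lower bounds use the resisting oracle of Nemirovsky and Yudin [17], with a modification of their chain of half-spaces. We realize this chain by a monotone operator whose resolvents reveal only one link per step, even when their parameters are arbitrarily large.

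## 2. Preliminaries

We denote by $P_K$ the metric projection onto a closed convex set $K$, and by $d(x,K)$ the distance to $K$. The contraction $f$ has a fixed coefficient $h\in(0,1)$, and $\mu=1-h$. We extend $S$ and $f$ to $H$ as $SP_C$ and $fP_C$, keeping their names. This changes neither $\Omega$ nor $p$. We shall use

$$\langle f(p)-p,y-p\rangle\le0\quad(y\in\Omega),\qquad \langle x-Sx,x-p\rangle\ge\tfrac12\|x-Sx\|^2\quad(x\in H).\tag{2.1}$$

A mapping $B$ is $\beta$-inverse-strongly monotone if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$. For $\beta=1$ it is called firmly nonexpansive. For $\beta=\frac12$ the condition says that $I-B$ is nonexpansive.

The bifunction $F$ always satisfies the usual conditions:

(A₁) $F(x,x)=0$;

(A₂) $F(x,y)+F(y,x)\le0$;

(A₃) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A₄) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([1, 18]) *The bifunction $G(z,y)=F(z,y)+\langle Az,y-z\rangle$ satisfies (A₁)–(A₄). For each $r>0$, (1.2) defines a single-valued firmly nonexpansive mapping $T_r:H\to C$ with fixed point set $EP$. In particular, $2T_r-I$ is nonexpansive.*

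The equation $z=T_r(z+ra)$ means that $z\in C$ and $G(z,y)\ge\langle a,y-z\rangle$ for all $y\in C$. So if it holds for one $r>0$, it holds for all. In that case (A₂) and the nonexpansiveness of $T_1$ give

$$\langle a,z-p\rangle\ge0,\qquad\|z-T_1z\|\le\|a\|.\tag{2.2}$$

When $C=H$ and $F=0$, we have $T_r=(I+rA)^{-1}$ and $EP=A^{-1}(0)$.

**Lemma 2.2** ([19]) *If $T:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 2.3** ([4]) *Let $\Phi$ be a nonexpansive self-mapping of a Hilbert space with a fixed point $P$, and let $X_k=(X_0+k\Phi X_{k-1})/(k+1)$. Then $\|X_k-P\|\le\|X_0-P\|$ and $\|X_k-\Phi X_k\|\le2\|X_0-P\|/(k+1)$.*

**Lemma 2.4** ([20]) *Let $V$ be a real $n\times n$ matrix with $\pi^TV\pi>0$ for $\pi\ne0$. For every $v\in\mathbb R^n$ there is exactly one $\pi\ge0$ with $V\pi-v\ge0$ and $\pi^T(V\pi-v)=0$.*

We now describe the problem classes. The residual of a point is

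$$R(x)=\max\{\|x-Sx\|,\ \|x-T_1x\|\}.$$

A *modulus* is a continuous, concave, nondecreasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ and $\varphi(1)\ge50$. A problem with starting point $x_1$ belongs to $\mathcal P(\varphi)$ if $\|x_1-p\|\le1$, $\|f(p)-p\|\le\mu$, and

$$d(x,\Omega)\le\varphi(R(x))\quad\text{for all }x\in C\text{ with }\|x-p\|\le1.\tag{2.3}$$

The first two conditions fix the unit of length. The condition $\varphi(1)\ge50$ can be arranged by enlarging $\varphi$ by a constant factor. For $t\ge1$ put

$$E(t)=\max\{\theta\in[0,1]:\ \theta^2\le\varphi(\theta/\sqrt t)\}.$$

For the Hölder modulus $\varphi(s)=\kappa s^\gamma$, this is $E(t)=\min\{1,\kappa^{1/(2-\gamma)}t^{-\gamma/(4-2\gamma)}\}$.

**Lemma 2.5** *The function $E$ is nonincreasing, $E(\lambda^2t)\ge E(t)/\lambda$ for $\lambda\ge1$, and $E(t)\ge t^{-1/2}$.*

**Proof** The first claim follows from the monotonicity of $\varphi$. For $\theta=E(t)$, concavity gives $(\theta/\lambda)^2\le\lambda^{-2}\varphi(\theta/\sqrt t)\le\varphi(\theta/(\lambda^2\sqrt t))$, which proves the second. The third follows since $E(1)=1$. □

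A *method with budget* $(\rho_1,\dots,\rho_N;M)$ is a deterministic procedure that knows $C,F,f,h,\varphi$ and $x_1$. It makes at most $M$ evaluations of $S$ and at most $N$ equilibrium steps, and returns a point $\hat x\in H$. Its $n$th equilibrium step is one evaluation of $A$, or of $T_r$ for a finite $r\le\rho_n$. The points, the parameters, the order of the calls and the output may depend on earlier answers in any way. Here $N,M\ge1$, and $M=\infty$ permits any finite number of evaluations.

The function $t^{-1}\sum_{n\le N}\min\{\rho_n,\sqrt t\}$ is continuous and strictly decreasing. Hence (1.3) has exactly one solution, and $N\le\tau_N\le N^2$.

## 3. The main results

We begin with the scheme. Between two equilibrium steps it makes $r_n$ viscosity steps with $S$, during which a vector $w_n$ stands in for the equilibrium problem. No attempt is made to optimize numerical constants.

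**Theorem 3.1** *Let $F$ satisfy (A₁)–(A₄), let $A$ be continuous and monotone, let $S$ be nonexpansive with $\Omega\neq\emptyset$, and let $f$ be a contraction with coefficient $h=1-\mu$. Let $1\le\rho_1\le\rho_2\le\cdots\le\infty$. Starting from $w_1=x_1\in C$, define*

$$\begin{cases}y_{n,0}=x_n,\quad y_{n,k}=\dfrac{w_n+r_n[\alpha_nf(y_{n,k-1})+(1-\alpha_n)Sy_{n,k-1}]}{1+r_n},\quad1\le k\le r_n,\\[2mm] u_n=\dfrac2{r_n}\displaystyle\sum_{k=1}^{r_n}y_{n,k}-w_n,\qquad z_n=T_{r_n}u_n,\\[2mm] x_{n+1}=y_{n,r_n},\qquad w_{n+1}=2z_n-u_n.\end{cases}\tag{3.1}$$

*The indices $n$ are divided into consecutive stages $j=1,2,\dots$ by the following rules:*

(C₁) *in stage $j$, $\alpha_n=4^{-j}$ and $r_n=\lfloor\min\{\rho_n,2^j\}\rfloor$;*

(C₂) *stage $j$ ends as soon as the sum of its $r_n$ is at least $10\cdot4^j/\mu$.*

*Then $\{x_n\}$ converges strongly to $p=P_\Omega f(p)$. The first $N$ iterations use $N$ equilibrium steps and at most $60\tau_N/\mu$ evaluations of $S$. If the problem belongs to $\mathcal P(\varphi)$, then, with $c_0=30800$,*

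$$\|x_{N+1}-p\|\le\frac{c_0}{\mu}E(\tau_N),\quad\forall N\ge1.\tag{3.2}$$

**Proof** The proof has four steps.

Step 1. We show that one iteration is a contraction of $H\times H$.

Let $r$ be a positive integer and $0\le\varepsilon\le\min\{\frac12,r^{-2}\}$. Let $U:H\to H$ satisfy $\|Ux-Ux'\|^2\le(1-\varepsilon)\|x-x'\|^2$. For $X=(x,w)$ define

$$y_0=x,\quad y_k=\frac{w+rUy_{k-1}}{1+r},\quad u=\frac2r\sum_{k=1}^ry_k-w,\quad\Phi_{U,r}X=(y_r,\,2T_ru-u).\tag{3.3}$$

We use the Hilbert norm $|X|_\varepsilon^2=2(1-\varepsilon)\|x\|^2+\|w\|^2$. It is related to the usual product norm by $\|X\|\le|X|_\varepsilon\le\sqrt2\|X\|$. We claim that

$$\Big(1+\frac{r\varepsilon}2\Big)|\Phi_{U,r}X-\Phi_{U,r}X'|_\varepsilon^2\le|X-X'|_\varepsilon^2.\tag{3.4}$$

Put $\xi_k=y_k-y_k'$, $\omega=w-w'$ and $Q=\frac1r\sum_{k=1}^r\|2\xi_k-\omega\|^2$. Since $Uy_{k-1}-Uy'_{k-1}=\xi_k+(\xi_k-\omega)/r$, expanding the square gives

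$$2\|\xi_k\|^2+\frac{\|2\xi_k-\omega\|^2-\|\omega\|^2}{r}+\frac2{r^2}\|\xi_k-\omega\|^2\le2(1-\varepsilon)\|\xi_{k-1}\|^2.\tag{3.5}$$

By the parallelogram law,

$$2\|\xi_k\|^2+2\|\xi_k-\omega\|^2=\|2\xi_k-\omega\|^2+\|\omega\|^2.\tag{3.6}$$

Split off $2\varepsilon\|\xi_k\|^2$ from the first term of (3.5), use $r^{-2}\ge\varepsilon$ and (3.6), and sum over $k$. This yields

$$2(1-\varepsilon)\|\xi_r\|^2+Q+r\varepsilon(Q+\|\omega\|^2)\le|X-X'|_\varepsilon^2.\tag{3.7}$$

Inequality (3.5) also gives $2\|\xi_k\|^2\le2\|\xi_{k-1}\|^2+\|\omega\|^2/r$. Together with (3.6), this shows that

$$2\|\xi_r\|^2\le2\|\xi_k\|^2+\|\omega\|^2\le\|2\xi_k-\omega\|^2+2\|\omega\|^2,\quad1\le k\le r.$$

Averaging over $k$, we obtain $2(1-\varepsilon)\|\xi_r\|^2+Q\le2(Q+\|\omega\|^2)$. So the left side of (3.7) is at least $(1+r\varepsilon/2)\big(2(1-\varepsilon)\|\xi_r\|^2+Q\big)$. Finally, $\|u-u'\|^2\le Q$ by convexity, and $2T_r-I$ is nonexpansive. This proves (3.4).

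Step 2. We locate the fixed point of this contraction.

For $t\ge4$ let $U_t=t^{-1}f+(1-t^{-1})S$, which has Lipschitz constant $1-\mu/t$. Let $q=q_t\in C$ be the fixed point of $T_1U_t$, and put

$$a=U_tq-q,\qquad b=q-Sq,\qquad\delta(t)=\|q-p\|+\sqrt t\,\|a\|.$$

Since $q=T_1(q+a)$, we have $q=T_r(q+ra)$ for all $r>0$. Substitution in (3.3) shows that $(q,q-ra)$ is a fixed point of $\Phi_{U_t,r}$. We claim that

$$\lim_{t\to\infty}\delta(t)=0,\qquad\text{and}\qquad\delta(t)\le20E(t)\ \text{ for problems in }\mathcal P(\varphi).\tag{3.8}$$

Let $v=f(p)-p$ and $D=\|v\|/\mu$. Take the inner product of the identity $ta=f(q)-q-(t-1)b$ with $q-p$. By (2.1) and (2.2),

$$\mu\|q-p\|^2+\frac{t-1}2\|b\|^2\le\langle v,q-p\rangle\le\|v\|\,d(q,\Omega).\tag{3.9}$$

Thus $\|q-p\|\le D$ and $\|f(q)-q\|\le\|v\|+(1+h)D=2D$. The same identity and (2.2) now give

$$\max\{\|a\|,R(q)\}\le\|b\|+2D/t.\tag{3.10}$$

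By (3.9) and (3.10), $R(q_t)\to0$. Lemma 2.2 shows that every weak cluster point of $q_t$ as $t\to\infty$ lies in $\Omega$. Hence $\limsup\langle v,q_t-p\rangle\le0$ by (2.1). Then (3.9) gives $q_t\to p$ and $t\|b\|^2\to0$, and (3.10) gives $\delta(t)\to0$.

For a problem in $\mathcal P(\varphi)$ we have $D\le1$. Put $\theta=\max\{d(q,\Omega)^{1/2},t^{-1/2}\}\le1$. By (3.9) and (3.10),

$$\|q-p\|\le\theta,\qquad\sqrt t\,\|b\|\le2\theta,\qquad\sqrt t\max\{\|a\|,R(q)\}\le4\theta.$$

If $\theta=t^{-1/2}$, then $\theta\le E(t)$ by Lemma 2.5. Otherwise (2.3) and concavity give

$$\theta^2\le\varphi(4\theta/\sqrt t)\le16\,\varphi\big(\theta/(4\sqrt t)\big),$$

so $\theta/4\le E(t)$. In both cases $\delta(t)\le5\theta\le20E(t)$.

Step 3. We prove strong convergence and estimate the error in each stage.

Fix a stage $j$ with first index $n_j$. Let $t=4^j$ and $\varepsilon=\mu/t$, and take $q,a$ from Step 2. Put

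$$X_n=(x_n,w_n),\quad X_n^*=(q,q-r_na),\quad P=(p,p),\quad D_j=\|X_{n_j}-P\|.$$

Step 1 applies throughout the stage because $r_n^2\le t$. Since $\log(1+s)\ge4s/5$ on $[0,\frac14]$, it gives

$$|X_{n+1}-X_n^*|_\varepsilon\le\exp\Big(-\frac{\mu r_n}{5t}\Big)|X_n-X_n^*|_\varepsilon.$$

The $r_n$ are nondecreasing, so the total movement of $X_n^*$ during the stage is at most $\sqrt t\|a\|\le\delta(t)$. Also $|X_n^*-P|_\varepsilon\le2\delta(t)$. Therefore, for $n$ in stage $j$,

$$\|X_{n+1}-P\|\le\sqrt2\exp\Big(-\frac\mu{5t}\sum_{i=n_j}^nr_i\Big)D_j+5\delta(4^j).\tag{3.11}$$

By (C₂) and $\sqrt2\exp(-2)<\frac14$, we get $D_{j+1}\le\frac14D_j+5\delta(4^j)$. Hence $D_j\to0$ by (3.8). Every stage is finite, so (3.11) gives $x_n\to p$.

For a problem in $\mathcal P(\varphi)$, induction gives $D_j\le400E(4^j)$. Indeed, $D_1\le\sqrt2$, and the induction step is

$$D_{j+1}\le200E(4^j)\le400E(4^{j+1}),$$

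by (3.8) and Lemma 2.5. Thus, for $n$ in stage $j$,

$$\max\{\|x_n-p\|,\|x_{n+1}-p\|\}\le700E(4^j).\tag{3.12}$$

Step 4. We count the calls.

Let $N$ lie in stage $J$. The sum of the $r_n$ in stage $j$ is at most $11\cdot4^j/\mu$. So the number of evaluations of $S$ is

$$r_1+\cdots+r_N\le15\cdot4^J/\mu.\tag{3.13}$$

If $J\ge2$, the completed stage $J-1$ shows that $\sum_{n\le N}\min\{\rho_n,2^{J-1}\}\ge4^{J-1}$. Hence $4^{J-1}\le\tau_N$, which also holds for $J=1$. This proves the bound $60\tau_N/\mu$.

Suppose that $\tau_N\ge4^J$. For $n$ in stage $j\le J$ we have $\min\{\rho_n,\sqrt{\tau_N}\}\le2^{1-j}\sqrt{\tau_N}\,r_n$. Summing and using (1.3), we obtain

$$\sqrt{\tau_N}\le44\cdot2^J/\mu.$$

This inequality is immediate when $\tau_N<4^J$. By Lemma 2.5, $E(4^J)\le(44/\mu)E(\tau_N)$, and (3.2) follows from (3.12). □

We next show that no deterministic method does better, even when $A$ satisfies the stronger hypothesis of [2].

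**Theorem 3.2** *Let $H$ be infinite-dimensional, let $\varphi$ be a modulus, and put $\tau=\min\{\tau_N,M\}$. For every method with budget $(\rho_1,\dots,\rho_N;M)$ there is a problem in $\mathcal P(\varphi)$ on which*

$$\|\hat x-p\|\ge\frac1{500}E(\tau).$$

*In this problem $C=H$, $F=0$, $x_1=0$, $f(x)=hx$, and $A$ is $\frac12$-inverse-strongly monotone.*

**Proof** We call $\tau_N\le M$ Case I and $M<\tau_N$ Case II. In Case II, carry out the construction below with $N$ replaced by $M$ and every $\rho_n$ replaced by $1$. In both cases we then have $\sum_{n\le N}\min\{\rho_n,\sqrt\tau\}=\tau$.

Step 1. We construct a monotone operator $B$.

Let $m=N+1$. For $n\le N$ put

$$\ell_n=2\min\{\rho_n,\sqrt\tau\},\qquad c_n=\begin{cases}0,&\rho_n\le\sqrt\tau,\\ \ell_n^{-1/2},&\rho_n>\sqrt\tau,\end{cases}$$

and put $\ell_m=2\tau$, $c_m=0$. At most $\sqrt\tau$ indices satisfy $\rho_n>\sqrt\tau$. Hence

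$$\ell_i\ge2,\qquad\sum_{i\le m}\ell_i=4\tau,\qquad\sum_{i\le m}c_i^2\le\frac12.$$

Fix an orthogonal decomposition $H=\mathbb Re_*\oplus\mathbb Re_0\oplus H_1\oplus H_2$, where $e_*,e_0$ are unit vectors and $H_1,H_2$ are infinite-dimensional. Orthonormal vectors $e_1,\dots,e_m\in H_1$ and $e_1',\dots,e_m'\in H_2$ will be chosen in Step 4. Define

$$g_i=e_0-\ell_i^{-1/2}e_i+c_ie_i'+2\sum_{k<i}c_ke_k',\qquad V_{ij}=\langle g_i,g_j\rangle+\operatorname{sgn}(i-j).$$

Then $\|g_i\|\le2$ and $V_{ij}\le5$. The $g_i$ are linearly independent and the sign matrix is skew-symmetric. So Lemma 2.4 applies to each leading $n\times n$ block $V_n$ of $V$.

For $n\le m$ and $x\in H$, let $\pi\in\mathbb R^n$ be the vector given by that lemma for $V_n$ and $(\langle g_i,x\rangle)_{i\le n}$. Put

$$B_n'x=\sum_{i\le n}\pi_ig_i,\qquad B_n''x=\sum_{i\le n}\min\{\langle x,e_i\rangle,0\}e_i,\qquad B_n=B_n'+B_n'',\qquad B=B_m.$$

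If $\tilde\pi$ corresponds to $\tilde x$, complementarity gives

$$\langle B_n'x-B_n'\tilde x,x-\tilde x\rangle\ge(\pi-\tilde\pi)^TV_n(\pi-\tilde\pi)=\|B_n'x-B_n'\tilde x\|^2.$$

So $B_n'$ is firmly nonexpansive. So is $B_n''$, being a projection onto a closed convex cone. Hence $B_n$ is $\frac12$-inverse-strongly monotone.

Let $\nu(x)=\max\{0,\langle g_1,x\rangle,\dots,\langle g_m,x\rangle\}$. For $n=m$ we have $\nu(x)\le5\sum_i\pi_i=5\langle Bx,e_0\rangle$. Also $\langle B_m'x,B_m''x\rangle\ge0$, since both vectors have nonpositive coordinates along $e_1,\dots,e_m$. Thus

$$\nu(x)\le5\|Bx\|,\qquad\|B_m''x\|\le\|Bx\|.\tag{3.14}$$

Conversely, $\pi=0$ when $\nu(x)=0$. So the zero set of $B$ is

$$L=\{x:\ \nu(x)=0,\ \langle x,e_i\rangle\ge0\text{ for }1\le i\le m\}.$$

Step 2. Let $n\le N$, let $r\in[0,\rho_n]$ be finite, and let $x$ be orthogonal to $e_k,e_k'$ for all $k\ge n$. We prove that

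$$Bx=B_nx,\qquad(I+rB)^{-1}x=(I+rB_n)^{-1}x.\tag{3.15}$$

It suffices to show that $Bz=B_nz$ for $z=(I+rB_n)^{-1}x$, because the case $r=0$ gives the first identity. Let $\pi\in\mathbb R^n$ be the vector defining $B_n'z$, so that

$$z=x-r\sum_{i\le n}\pi_ig_i-r\sum_{i\le n}\min\{\langle z,e_i\rangle,0\}e_i.\tag{3.16}$$

This equation gives $\langle z,e_j\rangle=0$ for $j>n$, and $\langle z,e_n\rangle\ge0$. Hence $B_m''z=B_n''z$, and the term $i=n$ of the last sum vanishes.

Put $s_j=\sum_{i\le n}V_{ji}\pi_i-\langle g_j,z\rangle$. We know that $s_n\ge0$. For $j>n$, the vector $g_j-g_n$ is a combination of the $e_k,e_k'$ with $k\ge n$. It is therefore orthogonal to $x$, and to $g_i$ and $e_i$ for $i<n$. Moreover, $\langle g_j-g_n,g_n\rangle=c_n^2-1/\ell_n$. By (3.16),

$$s_j-s_n=\pi_n\big[1+(1+r)(c_n^2-1/\ell_n)\big].$$

If $\rho_n>\sqrt\tau$, the bracket equals $1$. Otherwise it is nonnegative, since $1+r\le2\rho_n=\ell_n$. So $s_j\ge0$ for all $j>n$. Thus $\pi$, extended by zeros, solves the complementarity problem of size $m$ at $z$. By uniqueness, $B_m'z=B_n'z$, which proves (3.15).

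Step 3. We define the problem and show that it belongs to $\mathcal P(\varphi)$.

Put $\theta=E(\tau)$, $\sigma=\theta/(500\sqrt\tau)$, $\lambda=\theta\sqrt\tau/40$, and

$$K=\big\{(\tfrac12-\lambda\zeta)e_*+\zeta e_0:\ 0\le\zeta\le\sigma\big\}+H_1.$$

This set does not depend on the choice of $e_i,e_i'$ for $1\le i\le m$. In Case I take $A=B$ and $S=P_K$. In Case II take $A=I-P_K$ and $S=I-B$. In both cases

$$\Omega=K\cap L=\{x\in K:\ \langle x,e_i\rangle\ge\sqrt{\ell_i}\,\langle x,e_0\rangle\text{ for }1\le i\le m\}.$$

Since $f(x)=hx$, the point $p$ is the element of $\Omega$ of least norm. As $\frac12e_*\in\Omega$, we have $\|p\|\le\frac12$ and $\|f(p)-p\|\le\mu$. For a given $\zeta$, the least squared norm is

$$(\tfrac12-\lambda\zeta)^2+(1+4\tau)\zeta^2.$$

This decreases on $[0,\sigma]$, because $(1+4\tau)\sigma\le\theta\sqrt\tau/100\le\lambda(\frac12-\lambda\sigma)$. So $p$ corresponds to $\zeta=\sigma$, and

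$$\langle p,e_m\rangle=\sqrt{2\tau}\,\sigma\ge\theta/500.\tag{3.17}$$

To check (2.3), write $R=R(x)$. Since $AT_1x=x-T_1x$, we have $\|Ax\|\le(1+\operatorname{Lip}A)\|x-T_1x\|$. Hence $\|Bx\|\le3R$ and $d(x,K)\le2R$ in both cases. By (3.14) and $\|g_i\|\le2$,

$$\nu(P_Kx)\le15R+4R=19R.\tag{3.18}$$

The projection $P_K$ preserves the $H_1$-component. Let $x'=P_Kx-B_m''x$, which replaces the negative coordinates of $P_Kx$ along $e_1,\dots,e_m$ by zero. Then $x'\in K$ and

$$\|x-x'\|\le5R,\qquad\nu(x')\le19R,\qquad\nu(x')\le\langle x',e_0\rangle\le\sigma.$$

It follows that $x'+\nu(x')(\lambda e_*-e_0)\in\Omega$. Therefore

$$d(x,\Omega)\le24R+\lambda\min\{19R,\sigma\}\le24R+\tfrac12\min\{\theta\sqrt\tau R,\theta^2\}.$$

Since $\varphi(\theta/\sqrt\tau)\ge\theta^2$, concavity and monotonicity show that the last minimum is at most $\varphi(R)$. For $R\le1$ we also have $24R\le\varphi(R)/2$, and (2.3) follows. For $R>1$, (2.3) holds because $d(x,\Omega)\le\|x-p\|\le1$.

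Step 4. We choose the orthonormal vectors while the method runs.

Only the equilibrium steps in Case I, and the evaluations of $S$ in Case II, depend on these vectors. At the $n$th such call, choose unit vectors $e_n\in H_1$ and $e_n'\in H_2$. Take them orthogonal to the vectors already chosen and to all points submitted so far, including the present one. Answer the call with $B_n$ in place of $B$. This uses only vectors already chosen.

When the method returns $\hat x$, complete the two orthonormal systems by vectors orthogonal to all submitted points and to $\hat x$. By (3.15), all answers are correct for the resulting problem. There were at most $m-1$ such calls, so $\langle\hat x,e_m\rangle=0$. Now (3.17) gives $\|\hat x-p\|\ge E(\tau)/500$. □

**Theorem 3.3** *Let $H$ be infinite-dimensional, let $\varphi$ be a modulus, let $1\le\rho_1\le\cdots\le\rho_N\le\infty$, and put $\tau=\min\{\tau_N,M\}$. Then*

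$$\frac1{500}E(\tau)\ \le\ \inf\ \sup_{\mathcal P(\varphi)}\|\hat x-p\|\ \le\ \frac{c_0}{1-h}E(\tau),$$

*where the infimum is over all deterministic methods with budget $(\rho_1,\dots,\rho_N;M)$.*

**Proof** The lower bound is Theorem 3.2. For the upper bound, run (3.1), stop before the first iteration $n$ that would exceed the budget, and return $x_n$. If $n=N+1$, apply (3.2). Otherwise (3.13) gives $M<15\cdot4^J/\mu$, where $J$ is the stage of $n$. Then $\sqrt M\le44\cdot2^J/\mu$, so (3.12) and Lemma 2.5 give $\|x_n-p\|\le c_0E(M)/\mu$. Since $E$ is nonincreasing, both bounds are at most $c_0E(\tau)/\mu$. □

Without an error bound, the same trade-off governs the residual. Note that $\tau_N=\min\{N^2,\rho N\}$ when all $\rho_n$ equal $\rho$.

**Theorem 3.4** *Let $H$ be infinite-dimensional, let $\rho\in[1,\infty]$, and put $\tau=\min\{N^2,\rho N,M\}$. Then*

$$\frac1{43\sqrt\tau}\ \le\ \inf\ \sup\ R(\hat x)\ \le\ \frac{80}{\sqrt\tau},$$

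*where the infimum is over deterministic methods with budget $(\rho,\dots,\rho;M)$ and the supremum is over all problems with $d(x_1,\Omega)\le1$.*

**Proof** For the lower bound, repeat the construction of Theorem 3.2 with $\sigma=(5\tau)^{-1/2}$ and $K=\sigma e_0+H_1$. The point $\sigma(e_0+\sum_i\sqrt{\ell_i}e_i)$ lies in $\Omega$ and has norm at most $1$. Step 4 again gives $\langle\hat x,e_m\rangle=0$, so $\langle g_m,P_K\hat x\rangle=\sigma$. The proof of (3.18) is unchanged, and it yields $R(\hat x)\ge\sigma/19\ge1/(43\sqrt\tau)$.

For the upper bound the contraction plays no role, so we may take $f\equiv x_1$ and $p=P_\Omega x_1$. Put

$$r=\lfloor\min\{\rho,\sqrt\tau\}\rfloor,\qquad n=\lfloor\tau/\min\{\rho,\sqrt\tau\}\rfloor.$$

Then $r\le n\le N$ and $\tau/4\le rn\le M$. By (3.4) with $\varepsilon=0$, the mapping $\Phi=\Phi_{S,r}$ is nonexpansive for $|\cdot|_0$, and it fixes $(p,p)$. Apply Lemma 2.3 with $X_0=(x_1,x_1)$. With $n$ evaluations of $\Phi$ we obtain $X=X_{n-1}=(x,w)$ and $\Phi X$, where

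$$\|w-p\|\le\sqrt3,\qquad\theta:=|X-\Phi X|_0\le4/n.$$

In the notation of (3.3), let $\bar y=\frac1r\sum_{k=1}^ry_k$, and return $z=T_ru$. The second component of $\Phi X-X$ is $2(z-\bar y)$. Hence $\|z-\bar y\|\le\theta/2$ and $\|x-y_r\|\le\theta/\sqrt2$.

Let $y^*$ be the fixed point of the contraction $y\mapsto(w+rSy)/(1+r)$. Then $\|y^*-p\|\le\|w-p\|\le2$. The $r$th power of this contraction has Lipschitz constant at most $\frac12$, so

$$\|\bar y-y^*\|\le\|x-y^*\|\le2\|x-y_r\|\le\sqrt2\,\theta.$$

Put $a=(u-z)/r$ and $b=y^*-Sy^*=(w-y^*)/r$. Since $r(a+b)=2\bar y-z-y^*$, we have $\|a+b\|\le2\theta/r$. Also $\|z-y^*\|\le2\theta$. By (2.1) and (2.2),

$$\begin{aligned}\tfrac12\|b\|^2&\le\langle b,y^*-p\rangle+\langle a,z-p\rangle=\langle a+b,y^*-p\rangle+\langle a,z-y^*\rangle\\&\le4\theta/r+2\theta\|b\|+4\theta^2.\end{aligned}$$

Thus $\|b\|^2\le16\theta/r+32\theta^2\le576/(rn)$. Finally, $\|z-Sz\|\le\|b\|+4\theta$ and $\|z-T_1z\|\le\|a\|\le\|b\|+2\theta$. Therefore $R(z)\le40/\sqrt{rn}\le80/\sqrt\tau$. □

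**Remark 1** Fix a Hölder modulus with exponent $\gamma$, and let $H$ be infinite-dimensional. The schemes of [1, 2] evaluate $S$ once per equilibrium step. By Theorem 3.2, their worst-case error after $N$ steps is at least of order $N^{-\gamma/(4-2\gamma)}$, whatever parameters are used. With $\rho_n=n$ we have $\tau_N\ge N^2/4$, so (3.1) attains the optimal order $N^{-\gamma/(2-\gamma)}$, using $O(N^2)$ evaluations of $S$. The condition $r_{n+1}-r_n\to0$ of [1] forces $r_n=o(n)$, and hence $\tau_N=o(N^2)$ for $\rho_n=\max\{1,r_1,\dots,r_n\}$. So no deterministic method whose prescribed parameters obey that condition attains the optimal order, however often it evaluates $S$.

**Remark 2** We count one evaluation of $T_r$ as one step for every $r$, and we do not count evaluations of $f$ or $P_C$. The saving is a saving in work when the equilibrium step dominates the cost and depends little on $r$, as with a direct linear solver. If $T_r$ must itself be computed from values of $A$, Theorem 3.2 with $\rho_n=1$ shows that there is no such saving in evaluations of $A$ in the worst case. Our lower bounds do not cover randomized methods or a fixed finite dimension.

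## References

[1] LIU Min, ZHANG Shisheng. *A new iterative method for finding common solutions of generalized equilibrium problem and fixed point problem in Hilbert spaces* [J]. J. Math. Res. Exposition, 2010, **30**(6): 1061–1070.

[2] TAKAHASHI S, TAKAHASHI W. *Strong convergence theorem for a generalized equilibrium problem and a nonexpansive mapping in a Hilbert space* [J]. Nonlinear Anal., 2008, **69**(3): 1025–1033.

[3] SABACH S, SHTERN S. *A first order method for solving convex bilevel optimization problems* [J]. SIAM J. Optim., 2017, **27**(2): 640–660.

[4] LIEDER F. *On the convergence rate of the Halpern-iteration* [J]. Optim. Lett., 2021, **15**(2): 405–418.

[5] PARK J, RYU E K. *Exact optimal accelerated complexity for fixed-point iterations* [C]. International Conference on Machine Learning, 2022.

[6] BORWEIN J M, LI Guoyin, TAM M K. *Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity*. arXiv:1510.06823.

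[7] BARROS P, GUIGUES V, BEHLING R, SANTOS L R. *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*. arXiv:2601.14451.

[8] DAVIS D, YIN Wotao. *A three-operator splitting scheme and its optimization applications* [J]. Set-Valued Var. Anal., 2017, **25**(4): 829–858.

[9] BECK A, TEBOULLE M. *A fast dual proximal gradient algorithm for convex minimization and applications* [J]. Oper. Res. Lett., 2014, **42**(1): 1–6.

[10] SAMADI S, BURBANO D, YOUSEFIAN F. *On iteratively regularized first-order methods for simple bilevel optimization*. arXiv:2504.08079.

[11] LAN Guanghui. *Gradient sliding for composite optimization* [J]. Math. Program., 2016, **159**: 201–235.

[12] MISHCHENKO K, MALINOVSKY G, STICH S, RICHTÁRIK P. *ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!* [C]. International Conference on Machine Learning, 2022.

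[13] ZHANG Siqi, CHOUDHURY S, STICH S, LOIZOU N. *Communication-efficient gradient descent-accent methods for distributed variational inequalities: unified analysis and local updates* [C]. International Conference on Learning Representations, 2024.

[14] LIONS P L, MERCIER B. *Splitting algorithms for the sum of two nonlinear operators* [J]. SIAM J. Numer. Anal., 1979, **16**(6): 964–979.

[15] NIEMEYER G, SLOTINE J J E. *Stable adaptive teleoperation* [J]. IEEE J. Oceanic Eng., 1991, **16**(1): 152–162.

[16] BROWDER F E. *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces* [J]. Arch. Rational Mech. Anal., 1967, **24**: 82–90.

[17] NEMIROVSKY A S, YUDIN D B. *Problem Complexity and Method Efficiency in Optimization* [M]. Wiley, New York, 1983.

[18] COMBETTES P L, HIRSTOAGA S A. *Equilibrium programming in Hilbert spaces* [J]. J. Nonlinear Convex Anal., 2005, **6**(1): 117–136.

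[19] BAUSCHKE H H, COMBETTES P L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces* [M]. 2nd ed. Springer, Cham, 2017.

[20] COTTLE R W, PANG J S, STONE R E. *The Linear Complementarity Problem* [M]. Academic Press, Boston, 1992.
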